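# Federated Learning with Compression under the Polyak–Łojasiewicz Condition: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddadpour, Kamani, Mokhtari and Mahdavi showed that local computation with unbiased compression minimizes a Polyak–Łojasiewicz (PL) objective in $O(\kappa(1+q/m)\log\frac1\epsilon)$ rounds for $m$ identical clients, and in $O(\kappa(1+q)\log\frac1\epsilon)$ rounds for heterogeneous clients. Here $q$ is the compression variance and $\kappa$ is the condition number. We improve both bounds. For independent compressors, we determine the minimax number of rounds up to a universal constant, for every noise level and every number of local steps. In the heterogeneous setting, the coefficient of $\log\frac1\epsilon$ that local computation cannot remove is $q+\chi(1+q/\sqrt m)$, where $\chi\le2\kappa$ measures how much the clients' curvatures differ. In the homogeneous setting, enough local computation removes $\kappa$ from that coefficient. The lower bounds hold for all randomized algorithms.

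## 1 Introduction

A federated method can save communication by computing more between rounds or by compressing its messages. Haddadpour et al. [1] analyze the two devices together. Their main results, Theorems 5.1 and 5.2 of [1], bound the number of rounds $R$ for a prescribed number $\tau$ of local steps. This paper concerns the PL case of these theorems.

Later work improved the dependence on the compression variance $q$. With exact gradients, MARINA [2] and DASHA [3] need $O((q+\kappa(1+q/\sqrt m))\log\frac1\epsilon)$ rounds. Their stochastic versions require mean-squared smoothness of the sampled gradients, which [1] does not assume. To our knowledge, it was not known whether this rate is optimal, what gradient noise costs under bounded variance alone, or how much local steps can help.

We answer these questions. Let $\Delta$ be the initial gap, $\sigma^2$ the gradient variance and $\mu$ the PL constant. Put

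$$\Lambda=\log\frac\Delta\epsilon,\qquad s=\frac{\sigma^2}{\tau\mu\epsilon},\qquad \psi=\log\Big(1+\min\Big\{s,\frac\Delta\epsilon\Big\}\Big)+\min\Big\{s,\sqrt{\frac{qs}m}\Big\}+\frac sm .$$

Thus $s$ compares the noise in one client's round of samples with the target accuracy.

| Setting | Reference | Rounds | Noise level |
|---|---|---|---|
| Homogeneous | FedCOM [1] | $O(\kappa(1+\frac qm)\Lambda)$ | $s\asymp\frac{m+q}{1+q}$ |
| Homogeneous | **Theorem 5.1** | $\Theta\big(1+\frac{\Lambda}{m\log(1+1/q)}+\frac{\kappa\Lambda}\tau+\kappa\psi\big)$ | any |
| Heterogeneous | FedCOMGATE [1] | $O(\kappa(1+q)\Lambda)$ | $s\asymp m$ |
| Heterogeneous | [2, 3] | $O\big((q+\kappa(1+\frac q{\sqrt m}))\Lambda\big)$ | $s=0$ |
| Heterogeneous | **Theorem 5.2** | $\Theta\big((q+\chi(1+\frac q{\sqrt m}))\Lambda+\frac{\kappa\Lambda}\tau+\kappa\psi\big)$ | any |

*Table 1: Round complexity for PL objectives. The value $\chi=2\kappa$ is always admissible.*

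**Contributions.**

- *Homogeneous local distributions.* We show that the clients should first work alone, and cooperate only after the noise crosses an explicit threshold.
- *Heterogeneous local distributions.* We give a gradient tracker that retains the $q/\sqrt m$ dependence under bounded variance alone. Combined with local steps, it replaces $\kappa$ by $\chi$ in the communication term.
- *Lower bounds.* We match every term, with no logarithmic loss and no span or zero-respecting restriction.

The upper bounds need one caveat. For arbitrary heterogeneity, the optimal method sends ordinary linear messages. For similar or identical clients, the exact optimum uses an encoding that the model permits but that is not practical. In those cases we also give bounds with ordinary messages.

## 2 Problem Setup

A server and $m$ clients minimize $f=\frac1m\sum_{j=1}^m f_j$ over $\mathbb R^d$, starting from the origin. In each round, every client makes up to $\tau$ adaptive calls to its stochastic gradient oracle and sends $Q(x)$ for one vector $x$ of its choice. The server then broadcasts any message. After the last round the server outputs $\hat w$. Algorithms know the problem parameters, may use shared randomness, and are otherwise arbitrary.

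In the *homogeneous* setting, all clients have the same function and oracle. In the *heterogeneous* setting they may differ.

Let $R^*$ be the least $R$ such that, in every dimension, some $R$-round algorithm achieves $\mathbb Ef(\hat w)-f^*\le\epsilon$ for all functions, oracles and compressors satisfying the assumptions of Section 5.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. With $L$ the smoothness constant, we write

$$\gamma=\frac1{2L},\qquad \bar q=1+\frac qm,\qquad s(\delta)=\frac{\sigma^2}{\tau\mu\delta},\qquad \delta_*=\min\big\{\Delta,\ \epsilon\max\{1,s/\bar q\}\big\}.$$

Given a sequence of target accuracies $\delta_t$, we put $z_t=s(\delta_t)/m$.

## 3 Federated Averaging with a Local Warm Start

Our algorithms transmit vectors in three ways.

- $Q_B(x)$ is the average of $B$ independent copies of $Q(x)$. It takes $B$ rounds and has variance at most $(q/B)\|x\|^2$.
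- $\mathrm{Send}_\vartheta(x)$ is a form of multi-step compression [8]. Starting from $h=0$, repeat $h\leftarrow h+Q(x-h)/(1+q)$ for $\lceil(1+q)\log\frac1\vartheta\rceil$ rounds. Then return $h+Q_{\lceil1+q\rceil}(x-h)$.
- In a *packet* of $k$ rounds, every client offers a point of a fixed lattice. The server either receives one client's point exactly or learns that the packet failed. The failure event and the chosen client are independent of the run so far, including the offered points. The failure probability is at most $(\frac q{1+q})^{mk}$ plus an arbitrarily small prescribed amount.

Each repetition in Send multiplies the mean squared error by at most $q/(1+q)$. Hence $\mathrm{Send}_\vartheta(x)$ is unbiased, has variance at most $\vartheta\|x\|^2$, and takes $O((1+q)\log\frac e\vartheta)$ rounds.

Packets are the impractical encoding mentioned above. Appendix E simulates them with any compressor.

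**Algorithm 1.**

1. If $\delta_*<\Delta$, set $\delta_t=\Delta(1-\gamma\mu/4)^t$. Each client runs SGD alone, with step $\gamma$ and batch size $1+\lceil2\sigma^2/(\mu\delta_t)\rceil$, until $\delta_t\le\delta_*/2$. One client's result is delivered by Send or by a packet. If the packet fails, the server keeps the origin.
2. If $\delta_*>\epsilon$, reset $\delta_t=\delta_*(1-\gamma\mu/4)^t$ and let $B_t=\lceil2(\bar q+z_t+\sqrt{qz_t})\rceil$. Until $\delta_t\le\epsilon$, client $j$ averages $B_t\tau$ stochastic gradients at $w_t$ into $\hat g_j$, and the server sets $w_{t+1}=w_t-\frac\gamma m\sum_jQ_{B_t}(\hat g_j)$.

The local results in step 1 are not averaged, because clients may approach different minimizers.

## 4 Compressed Gradient Tracking with Two Time Scales

In the heterogeneous setting, client $j$ keeps a private estimate $v_j$ of $r_j=\nabla f_j-\nabla f$. It shares with the server a slower copy $h_j$ of $v_j$. The server also broadcasts a prediction $p_t$ of $\nabla f(w_t)$. Below, $H$ is a Lipschitz constant of the $r_j$, and bars on vectors denote averages over clients.

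**Algorithm 2.** The inputs are a point $w_0$, a step rule of length $\eta$, and bounds $\delta_0\ge\mathbb Ef(w_0)-f^*$ and $\zeta_0^2\ge\frac1m\sum_j\mathbb E\|\nabla f_j(w_0)\|^2$. Set

$$\delta_t=\delta_0\Big(1-\frac{\eta\mu}{96}\Big)^t,\qquad B_t=\Big\lceil10^6\Big(\bar q+\frac{q\eta H}{\sqrt m}+q\eta\mu\Big)+z_t+\sqrt{qz_t}\Big\rceil,\qquad a_t=\frac1{\sqrt{6(1+q/B_t)}} .$$

*Start.* Client $j$ averages $B_0\tau$ stochastic gradients at $w_0$ into $\hat g_j$. It transmits $\tilde g_j=\mathrm{Send}_\vartheta(\hat g_j)$ with $1/\vartheta=1+\zeta_0^2/(m\mu\delta_0)$. Set $p_0=\frac1m\sum_j\tilde g_j$, $v_j=\hat g_j-p_0$ and $h_j=\tilde g_j-p_0$.

*Iteration $t=0,1,\dots$*

1. Client $j$ averages $B_t\tau$ fresh stochastic gradients at $w_t$ into $\hat g_j$ and sends
$$c_j=Q_{B_t}\big(\hat g_j-p_t-(1-a_t)v_j-a_th_j\big).$$
2. The server broadcasts $g_t=p_t+\bar h+\bar c$.
3. Update $v_j\leftarrow v_j+a_t(\hat g_j-p_t-v_j)$ and $h_j\leftarrow h_j+a_tc_j$.
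4. The step rule produces $(w_{t+1},p_{t+1})$.

We use two step rules.

*Global step.* Here $\eta=\gamma$, $w_{t+1}=w_t-\gamma g_t$ and $p_{t+1}=g_t$.

*Local step, for $H\le L/2$.* Let $n=\lfloor L/(2H)\rfloor$ and $\eta=n\gamma$, so that $\frac18\le\eta H\le\frac14$. Starting from $u_0=w_t$, client $j$ computes

$$d_k=g_t+\widehat\nabla f_j(u_k)-\widehat\nabla f_j(w_t)\quad(0\le k\le n),\qquad u_{k+1}=u_k-\gamma d_k\quad(0\le k<n).$$

Each $\widehat\nabla$ averages $1+\lceil\sigma^2/(\mu\delta_t)\rceil$ fresh samples. One client's pair $(u_n,d_n)$ becomes $(w_{t+1},p_{t+1})$, in either of two ways.

- Client 1 transmits $u_n-w_t$ and $d_n-g_t$ by $\mathrm{Send}_{1/(4n^2)}$.
- All clients round their pairs unbiasedly to a fine lattice and offer them in a packet of $\lceil(1+q)/m\rceil$ rounds. This fails with probability at most $\frac12$, in which case $(w_{t+1},p_{t+1})=(w_t,g_t)$.

**Comparison with DIANA, DASHA and M4.** Shared shifts come from DIANA [7]. Momentum before compression appears in [3, 4, 6] and in M4 [5]. In our tracker, one message updates the shift and also carries the fresh gradient at full weight. For nonconvex objectives, M4 pays a mixed term $(q^2s/m)^{1/3}$ per descent step, in our notation. Our mixed term $\sqrt{qs/m}$ is smaller whenever it exceeds $s/m$.

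**Comparison with SCAFFOLD.** The local direction $d_k$ is the drift correction of [12]. Adopting a single client's iterate under similar curvature follows [13, 14].

## 5 Convergence Analysis

**Assumption 1.** Each $f_j$ is $L$-smooth, $f(0)-f^*\le\Delta$, and $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$ for all $w$. We put $\kappa=L/\mu$.

**Assumption 2.** Each client has a fixed randomized compressor with $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le q\|x\|^2$. Every application uses fresh independent randomness.

**Assumption 3.** A call by client $j$ at $w$ returns, using fresh independent randomness, a vector with mean $\nabla f_j(w)$ and variance at most $\sigma^2$.

Throughout, $\kappa\ge C$ and $\epsilon\le\Delta/C$ for a sufficiently large universal constant $C$.

### 5.1 The homogeneous setting

**Theorem 5.1.** *Under Assumptions 1–3 with identical clients, the following hold for all $m,\tau\ge1$ and $q,\sigma\ge0$.*

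- ***Minimax rate.*** *With the second term read as $0$ when $q=0$,*
$$R^*\asymp1+\frac{\Lambda}{m\log(1+1/q)}+\frac{\kappa\Lambda}\tau+\kappa\psi .$$
- ***Without packets.*** *Algorithm 1 reaches accuracy $\epsilon$ in $O\big((1+q)\log\frac{\kappa\Delta}\epsilon+\frac{\kappa\Lambda}\tau+\kappa\psi\big)$ rounds.*

**Remark 1.** The choice of $\tau$ in [1] corresponds to $s\asymp(m+q)/(1+q)$. Then $\psi\lesssim\log(2+\frac m{1+q})$, and $\kappa\Lambda/\tau\to0$ as $\epsilon\to0$. Even without packets, the product $\kappa(1+q/m)\Lambda$ is therefore replaced, for small $\epsilon$, by
$$(1+q)\log\frac{\kappa\Delta}\epsilon+\kappa\log\Big(2+\frac m{1+q}\Big).$$
Running step 2 alone from accuracy $\Delta$ recovers the bound of [1], so the smaller of the two is always available.

### 5.2 The heterogeneous setting

**Assumption 4.** Each $f_j-f$ is $H$-smooth, where $\mu\le H\le2L$, and $\frac1m\sum_j\|\nabla f_j(0)\|^2\le\zeta^2$. We put $\chi=H/\mu$.

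This assumption only names two parameters, since Assumption 1 implies it with $H=2L$ and some finite $\zeta$.

**Theorem 5.2.** *Let Assumptions 1–4 hold with $m\ge2$, $\chi\ge C$ and $Cm\mu\Delta\le\zeta^2\le m\mu\Delta^2/\epsilon$. The following hold for all $\tau\ge1$ and $q,\sigma\ge0$.*

- ***Minimax rate.***
$$R^*\asymp\Big(q+\chi\Big(1+\frac q{\sqrt m}\Big)\Big)\Lambda+\frac{\kappa\Lambda}\tau+\kappa\psi .\tag{1}$$
- ***Arbitrary heterogeneity.*** *If $H>L/2$, and in particular if $H=2L$, then*
$$R^*\asymp\Big(q+\kappa\Big(1+\frac q{\sqrt m}\Big)\Big)\log\frac\Delta\epsilon+\kappa\sqrt{\frac{q\sigma^2}{m\tau\mu\epsilon}}+\frac{\kappa\sigma^2}{m\tau\mu\epsilon}.\tag{2}$$
*Algorithm 2 attains this with global steps and no packets.*
- ***Similar clients without packets.*** *If $H\le L/2$, replacing packets by Send adds $O(\chi(1+q)\log(\kappa/\chi)\,\Lambda)$ rounds to (1).*

*For any other value of $\zeta$, the upper bounds hold with $O((1+q)\log(1+\frac{\zeta^2}{m\mu\Delta}))$ additional rounds.*

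**Remark 2.** The choice of $\tau$ in [1] corresponds to $s\asymp m$, where (2) becomes $(q+\kappa(1+q/\sqrt m))\Lambda+\kappa\sqrt q$. This is never worse in order than $\kappa(1+q)\Lambda$. As $\epsilon\to0$, it saves a factor of order $\min\{\kappa,\sqrt m,1+q\}$ in both rounds and samples.

**Remark 3.** The homogeneous analysis of [1] uses independence of the compressors. Its heterogeneous theorem instead assumes a bound $G_q$ on an averaged compression error. We need no such bound, but independence cannot simply be dropped. Appendix D.3 gives dependent compressors with $G_q=0$ for which $\Omega(\kappa(1+q)\Lambda)$ rounds are necessary.

## 6 Conclusion

We determined the round complexity of compressed federated learning for PL objectives, from identical clients to arbitrary heterogeneity. The lower bounds concern expected error, high dimension and the worst compressor allowed by Assumption 2. They do not apply to the smaller strongly convex class, where acceleration is possible. We have not treated the general convex and nonconvex cases of [1]. It remains open whether linear messages can match packets for similar or identical clients.

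---

# Appendix

Appendix A discusses further related work. Appendices B and C prove the upper bounds, Appendix D proves the lower bounds, and Appendix E simulates packets.

## A Additional Related Work

**Local computation.** Growing batch sizes under the PL condition were used in [24]. Round counts independent of the accuracy appear in [16] under stronger assumptions. The convex homogeneous problem without compression was characterized up to logarithms in [15].

**Compressed communication.** Lower bounds for dependent compressors are given in [8], and for independent compressors on convex problems in [9]. Step 2 of Algorithm 1 is the batch method of [10] with growing batches. For homogeneous nonconvex problems, the term $\sqrt{qs/m}$ appears in [10, 11], with lower bounds for zero-respecting methods.

**Lower bounds for PL functions.** Geometrically weighted chains were introduced in [17] and extended to finite sums and networks in [18]. See [22, 23] for recent single-machine results. Our construction is closest to that of Peng, Tang and Jia [19] for finite sums. We share with it the smooth gates, the spreading of each link over $N$ components at a cost $\sqrt N$ in smoothness, and the verification of the PL inequality at the first gate that is not fully open. The random hiding argument follows the approach of [20, 21].

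## B Results for the Homogeneous Setting

Write $F_t=\mathbb Ef(w_t)-f^*$ and $D_t=\mathbb E\|w_{t+1}-w_t\|^2$. Smoothness and $\gamma=1/(2L)$ give, for all vectors $u$ and $g$,

$$f(u-\gamma g)\le f(u)-\frac\gamma2\|\nabla f(u)\|^2-\frac\gamma4\|g\|^2+\frac\gamma2\|g-\nabla f(u)\|^2.\tag{3}$$

**Lemma B.1.** *If $\delta_*<\Delta$, then $s(\delta_*)\lesssim\psi$. If $\delta_*>\epsilon$, then $\bar q\log\frac{e\delta_*}\epsilon+\frac sm+\sqrt{\frac{qs}m}\lesssim\psi$.*

*Proof.* In the first case,
$$s(\delta_*)=\min\{s,\bar q\}\le\min\{s,1\}+\min\{s,\sqrt{qs/m}\}\lesssim\psi .$$
In the second case $s>\bar q$, so $\sqrt{qs/m}\le s$, and $\delta_*/\epsilon=\min\{\Delta/\epsilon,s/\bar q\}$. Using $\log(ex)\le2\sqrt x$, we get
$$\bar q\log\frac{e\delta_*}\epsilon\le\log\big(e\min\{s,\Delta/\epsilon\}\big)+2\sqrt{qs/m}\lesssim\psi.\qquad\square$$

**Lemma B.2.** *Let $w_{t+1}=w_t-\gamma g_t$ and $\delta_t=\delta_0(1-\gamma\mu/4)^t$, with $F_0\le\delta_0$. Suppose that*
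$$\mathbb E\|g_t-\nabla f(w_t)\|^2\le\tfrac12\mathbb E\|\nabla f(w_t)\|^2+\tfrac12\mu\delta_t .$$
*Then $F_t\le\delta_t$ and $L\,\mathbb E\|w_t-w_0\|^2\lesssim\kappa^2\delta_0$.*

*Proof.* By (3), the PL inequality and induction,
$$F_{t+1}+\frac{D_t}{4\gamma}\le\Big(1-\frac{\gamma\mu}2\Big)F_t+\frac{\gamma\mu}4\delta_t\le\delta_{t+1}.$$
Hence $\sum_t\sqrt{D_t}\lesssim\kappa\sqrt{\delta_0/L}$, and Minkowski's inequality gives the second claim. $\square$

**Proof of the upper bounds in Theorem 5.1.** Lemma B.2 applies to each client's run in step 1, which therefore ends with expected gap at most $\delta_*/2$. Summing the batch sizes shows that this takes $O(1+\kappa\Lambda/\tau+\kappa s(\delta_*))$ rounds.

An unbiased perturbation $e$ raises the expected objective by at most $\frac L2\mathbb E\|e\|^2$. Thus either of the following deliveries adds at most $\epsilon/2$ to the gap.

- Use Send with $\vartheta=c\epsilon/(\kappa^2\Delta)$. This takes $O((1+q)\log\frac{\kappa\Delta}\epsilon)$ rounds.
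- Round unbiasedly to a fine lattice and use a packet with failure probability at most $\epsilon/(4\Delta)$. This takes $O(1+\Lambda/(m\log(1+1/q)))$ rounds.

In step 2, put $\omega=q/B_t$ and $\nu^2=\sigma^2/(B_t\tau)$. The server's direction is unbiased, with conditional variance at most $\frac\omega m\|\nabla f(w_t)\|^2+\frac{(1+\omega)\nu^2}m$. Moreover,

$$\frac{(1+\omega)\nu^2}m=\mu\delta_t\Big(\frac{z_t}{B_t}+\frac{qz_t}{B_t^2}\Big).\tag{4}$$

The choice of $B_t$ makes Lemma B.2 applicable. Step 2 takes
$$\sum_t2B_t\lesssim\kappa\Big(\bar q\log\frac{e\delta_*}\epsilon+\frac sm+\sqrt{\frac{qs}m}\Big)$$
rounds. Lemma B.1 now gives both bounds. When packets are used, we run the method with target $\epsilon/2$ and apply Lemma E.1. Its moment condition follows from Lemma B.2. $\square$

## C Results for the Heterogeneous Setting

At iteration $t$, write $\omega=q/B_t$, $\nu^2=\sigma^2/(B_t\tau)$ and $a=a_t$. With $v_j,h_j$ taken at the start of the iteration, define

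$$E_t=\mathbb E\|g_t-\nabla f(w_t)\|^2,\qquad G_t=\mathbb E\|p_t-\nabla f(w_t)\|^2,$$
$$P_t=\frac1m\sum_j\mathbb E\|r_j(w_t)-v_j\|^2,\qquad Y_t=\frac1m\sum_j\mathbb E\|v_j-h_j\|^2,\qquad \Psi_t=\frac1m\Big(\frac6{a^2}Y_t+\frac{42\omega}aP_t\Big).$$

The first lemma controls the tracker, and the second controls the step.

**Lemma C.1.** *For either step rule,*
$$\Psi_{t+1}+E_t\le\Big(1-\frac{a^2}4\Big)\Psi_t+\frac{\nu^2+147\omega(\nu^2+G_t)+756\,\omega(1+\omega)H^2D_t}m .$$

*Proof.* Let $e_j=v_j-h_j$, and let $\xi_j$ be the compression error in $c_j$. The vector being compressed equals
$$(\hat g_j-\nabla f_j(w_t))+(\nabla f(w_t)-p_t)+(r_j(w_t)-v_j)+ae_j .$$
Its first term is conditionally centered, and $3a^2\omega\le\frac12$. Hence
$$V:=\frac1m\sum_j\mathbb E\|\xi_j\|^2\le3\omega(\nu^2+G_t+P_t)+\tfrac12Y_t .$$

Substituting into the updates gives
$$e_j^{\rm new}=(1-a^2)e_j-a\xi_j,\qquad g_t=\frac1m\sum_j\hat g_j-(1-a)\bar e+\bar\xi .$$
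Initially the $e_j$ are conditionally independent and centered. The first identity therefore keeps $\mathbb E\langle e_j,e_k\rangle=0$ for $j\ne k$, so $\mathbb E\|\bar e\|^2=Y_t/m$. The sampling error, $\bar e$ and $\bar\xi$ are mutually orthogonal. It follows that
$$mE_t\le\nu^2+Y_t+V\le\nu^2+3\omega(\nu^2+G_t+P_t)+\tfrac32Y_t,$$
$$Y_{t+1}\le(1-a^2)Y_t+a^2V\le\Big(1-\frac{a^2}2\Big)Y_t+3a^2\omega(\nu^2+G_t+P_t).$$

Next, $r_j(w_{t+1})-v_j^{\rm new}$ equals
$$(1-a)\big(r_j(w_t)-v_j\big)+a\Big[\frac{r_j(w_{t+1})-r_j(w_t)}a-(\hat g_j-\nabla f_j(w_t))-(\nabla f(w_t)-p_t)\Big].$$
Convexity of the squared norm gives
$$P_{t+1}\le(1-a)P_t+3H^2D_t/a+3a(\nu^2+G_t).$$

Add the bounds on $mE_t$, $Y_{t+1}$ and $P_{t+1}$ with weights $1$, $6/a^2$ and $42\omega/a$. The coefficient of $Y_t$ is $\frac6{a^2}(1-\frac{a^2}4)$, and that of $P_t$ is $\frac{42\omega}a(1-\frac a2)$. The remaining terms are as stated. Finally, $B_t$ is nondecreasing, so the weights in $\Psi_{t+1}$ are at most those in $\Psi_t$. $\square$

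**Lemma C.2.** *For either step rule,*
$$F_{t+1}+\frac1{48}\Big(\eta G_{t+1}+\frac{D_t}\eta\Big)\le\Big(1-\frac{\eta\mu}4\Big)F_t+3\eta(E_t+\mu\delta_t).\tag{5}$$

*Proof.* For the global step, (3) gives $F_{t+1}\le(1-\eta\mu)F_t-\frac{D_t}{4\eta}+\frac\eta2E_t$. Smoothness gives $G_{t+1}\le\frac{D_t}{2\eta^2}+2E_t$. These imply (5).

For the local step, fix a client. Put $X=E_t+\mu\delta_t$ and $S=n\gamma^2\sum_{k<n}\mathbb E\|d_k\|^2$, so that $\mathbb E\|u_k-w_t\|^2\le S$ for $k\le n$. The error $d_k-\nabla f(u_k)$ is the sum of $g_t-\nabla f(w_t)$, of $r_j(u_k)-r_j(w_t)$, and of fresh noise with variance at most $2\mu\delta_t$. Therefore
$$\mathbb E\|d_k-\nabla f(u_k)\|^2\le2X+2H^2S\le2X+\frac S{8\eta^2}.$$
Iterate (3) with the PL inequality. Since $\frac34\le(1-\gamma\mu)^n\le1-\frac{\eta\mu}2$,
$$\mathbb Ef(u_n)-f^*\le\Big(1-\frac{\eta\mu}2\Big)F_t-\frac S{8\eta}+\eta X.\tag{6}$$

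Suppose this client's pair is delivered as $(u_n+e,\,d_n+e')$. The errors are conditionally centered and satisfy
$$\max\{L^2\mathbb E\|e\|^2,\ \mathbb E\|e'\|^2\}\le\frac S{16\eta^2}+\mu\delta_t .$$
For Send, this follows from $L^2/(4n^2)=1/(16\eta^2)$ and $\mathbb E\|d_n-g_t\|^2\le L^2S+2\mu\delta_t$. For packets, it holds once the lattice is fine enough. Using $1/L\le2\eta$, we obtain
$$F_{t+1}\le\Big(1-\frac{\eta\mu}2\Big)F_t-\frac S{16\eta}+2\eta X,\qquad D_t\le\tfrac54S+4\eta^2X,\qquad G_{t+1}\le\frac{3S}{4\eta^2}+12X .$$
The left side of (5) is then at most $(1-\frac{\eta\mu}2)F_t+3\eta X$.

If a packet fails, the left side equals $F_t+\eta E_t/48$. The outcome of the packet is independent of the data, and failure has probability at most $\frac12$. Averaging over outcomes proves (5). $\square$

**Lemma C.3.** *Let $\delta\le\delta_0$ and $\ell=\log(e\delta_0/\delta)$. After $O(\ell/(\eta\mu))$ iterations, Algorithm 2 has $F_t\le\delta$ and $\mathbb E\|w_t-w_0\|^2\lesssim\delta_0/\mu$. Apart from those used by the step rule, the number of rounds is at most a constant times*
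$$(1+q)\log\Big(e+\frac{\zeta_0^2}{m\mu\delta_0}\Big)+\Big(q+\frac{\chi q}{\sqrt m}\Big)\ell+\frac1{\eta\mu}\Big(\bar q\ell+\frac{s(\delta)}m+\sqrt{\frac{qs(\delta)}m}\Big).\tag{7}$$

*Proof.* Both rules have $\eta\mu\le\eta H\le1$. The definition of $B_t$ and (4) give
$$\omega\le10^{-6}\min\Big\{m,\frac{\sqrt m}{\eta H},\frac1{\eta\mu}\Big\},\qquad\frac{(1+\omega)\nu^2}m\le\mu\delta_t .$$
In particular, $\omega(1+\omega)\eta^2H^2/m\le2\cdot10^{-6}$ and $a^2/4\ge\rho:=\eta\mu/48$.

Let $\Phi_t=F_t+\eta G_t/48+3\eta\Psi_t$. Adding $3\eta$ times Lemma C.1 to (5) yields
$$\Phi_{t+1}+\frac{D_t}{96\eta}\le(1-\rho)\Phi_t+C\rho\delta_t.\tag{8}$$

At the start we have
$$Y_0\le\vartheta(\zeta_0^2+\nu^2)\le m\mu\delta_0,\qquad G_0\le\frac{\nu^2+Y_0}m\le2\mu\delta_0,\qquad P_0\le2\nu^2+2G_0 .$$
Thus $\Psi_0\lesssim(1+\omega)\mu\delta_0$ and $\Phi_0\lesssim\delta_0$. Since $\delta_{t+1}=(1-\rho/2)\delta_t$, induction in (8) gives $\Phi_t\le C'\delta_t$.

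Stop at the first $t$ with $C'\delta_t\le\delta$. Iteration $t$ uses $2B_t$ rounds, and $z_t$ grows geometrically. Summing these costs and adding the start gives (7).

Summing (8) also gives $\sum_{k\ge t}D_k\lesssim\eta\delta_t$. By Cauchy–Schwarz, the mean squared displacement during $\lceil1/\rho\rceil$ iterations starting at $t$ is $O(\delta_t/\mu)$. These bounds decrease geometrically over consecutive windows. Minkowski's inequality then gives the displacement bound. $\square$

**Proof of the upper bounds in Theorem 5.2.** If $H>L/2$, use global steps from accuracy $\Delta$ to $\epsilon$. Then (7) gives (2). In this range (1) and (2) have the same order, because $\sqrt{qs/m}\le\min\{s,\sqrt{qs/m}\}+q/m$.

Now let $H\le L/2$. If $\delta_*<\Delta$, use local steps from accuracy $\Delta$ to $\delta_*$. Here $1/(\eta\mu)\asymp\chi$, so there are $O(\chi\Lambda)$ iterations. The costs beyond (7) are as follows.

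- Local computation takes $O(\chi\Lambda+\kappa\Lambda/\tau+\kappa s(\delta_*))$ rounds in total.
- Each delivery takes $O(\bar q)$ rounds by packet, or $O((1+q)\log(\kappa/\chi))$ rounds by Send.

The two noise terms in (7) are $O(\kappa s(\delta_*)+\chi q/m)$. By Lemma B.1, this stage obeys the claimed bounds.

If $\delta_*>\epsilon$, restart Algorithm 2 at the current point $w$ with global steps and $\delta_0=\delta_*$. By Lemma C.3,
$$\frac1m\sum_j\mathbb E\|\nabla f_j(w)\|^2=\mathbb E\|\nabla f(w)\|^2+\frac1m\sum_j\mathbb E\|r_j(w)\|^2\lesssim L\delta_*+\zeta^2+\frac{H^2\Delta}\mu .$$
Since $\log(1+x^2)\le x$, the first term of (7) is at most a constant times
$$(1+q)\Big(\Lambda+\log\Big(1+\frac{\zeta^2}{m\mu\Delta}\Big)+\frac\kappa m+\frac\chi{\sqrt m}\Big).$$
Lemma B.1 bounds both $(1+q)\kappa/m\le\kappa\bar q$ and the last term of (7) by $O(\kappa\psi)$. The other terms already appear in the theorem.

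When packets are used, take target $\epsilon/2$ and apply Lemma E.1. To check its moment condition, note that (8) and Lemma C.1 bound $F_t$, $D_t$ and $E_t$. Then (6) bounds $S$ and $\mathbb Ef(u_n)-f^*$, and hence the second moments of $u_n$ and $d_n$. $\square$

## D Lower Bounds

We use the *erasure compressor*: $Q(x)=(1+q)x$ with probability $1/(1+q)$, and $Q(x)=0$ otherwise. It satisfies Assumption 2. A client is *heard* in a round if its message is not erased.

### D.1 The hard function

Fix positive integers $J,K,N$. Let $T=(J+1)K$ and $a_i^2=e^{-i/K}$, so that $\sum_{l>i}a_l^2\le Ka_i^2$ for $i\ge0$. Fix a smooth nonincreasing $\phi$ with $\phi=1$ on $(-\infty,1]$, $\phi=0$ on $[2,\infty)$ and $|\phi'|\le2$.

Let $\theta=N^{-1/2}(1,\dots,1)$. For $y\in\mathbb R^N$, define
$$\Gamma(y)=\phi(32\|y-\theta\|^2),\qquad Z(y)=\sum_k\Big(|y_k|-\frac1{2\sqrt N}\Big)_+^2,\qquad\beta(y)=\phi(Z(y)/400),$$
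$$M_k(y)=60+2\sqrt N\,y_k\beta(y),\qquad M(y)=\frac1N\sum_kM_k(y)=60+2\langle\theta,y\rangle\beta(y).$$

Call an entry of $y$ *small* if $|y_k|\le1/(2\sqrt N)$. Small entries contribute nothing to $Z$ or $\nabla Z$. If at least half the entries are small, then $\|y-\theta\|^2\ge\frac18$, so the gate $\Gamma$ vanishes near $y$.

The function $Z$ is the squared distance to a cube contained in the ball of radius $\frac12$. Hence $\nabla Z$ is 2-Lipschitz and $\|\nabla Z\|=2\sqrt Z$. Also, $\beta=1$ for $\|y\|\le20$ and $\beta=0$ for $\|y\|\ge29$. It follows that
$$2\le M\le118,\qquad\|\nabla M\|\le2+58\cdot\sqrt{800}/100\le20 .$$
The values, gradient norms and smoothness constants of $\Gamma$ and $M$ are at most $C$. Those of $M_k$ are at most $C\sqrt N$.

Let $\pi:[T]\times[N]\to[d]$ be injective. For $w\in\mathbb R^d$, the $i$-th *block* is $y^i=(w_{\pi(i,k)}/a_i)_{k\in[N]}$. With the convention $\Gamma(y^0)\equiv1$, set
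$$W_k(w)=\sum_{i=1}^Ta_i^2\,\Gamma(y^{i-1})M_k(y^i),\qquad U_k(w)=\|w\|^2+61\sum_{i=1}^Ta_i^2-\phi\Big(\frac{\|w\|^2}{\varrho^2}\Big)W_k(w).$$
Here $\varrho=C_0\sqrt K$ for a large universal constant $C_0$. Let $W$ and $U$ be the averages of $W_k$ and $U_k$ over $k$.

We also define a *noisy oracle* for $U$. At $w$, let $\iota$ be the largest $i\in[T]$ with $\Gamma(y^{i-1})>0$. Draw $k$ uniformly from $[N]$. In $U$, replace $M$ by $M_k$ in summand $\iota$ only, and return the gradient of the resulting function at $w$.

**Lemma D.1.**

1. *$U$ is $C$-smooth, each $U_k$ is $C\sqrt N$-smooth, $\|\nabla U(0)\|\le2$, and $\|\nabla U_k(0)\|\le2\sqrt N$.*
2. *$\min U=0$, $U(0)\le61K$, and $U(w)\ge\sum_ia_i^2\min\{1,\|y^i-\theta\|^2\}$.*
3. *$U\le CK\|\nabla U\|^2$ everywhere.*
4. *The noisy oracle is unbiased and has variance at most $CN$. It is exact if $N=1$.*

*Proof.* As a function of $w$, summand $i$ of $W$ has value $O(a_i^2)$, gradient norm $O(a_i)$ and smoothness constant $O(1)$. Summands of equal parity use disjoint coordinates. Thus $|W|\lesssim K$, $\|\nabla W\|\lesssim\sqrt K$, and $W$ is $C$-smooth.

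The radial cutoff has gradient norm $O(1/\varrho)$ and smoothness constant $O(1/\varrho^2)$. Its product with $W$ therefore obeys the same three bounds, uniformly in $C_0\ge1$. Replacing $M$ by $M_k$ multiplies these bounds by $\sqrt N$. Near the origin, only the first summand is nonzero. This proves part 1. The same estimates for a single summand, together with $M=\frac1N\sum_kM_k$, prove part 4.

For part 2, put $t_i=\|y^i\|^2+61-\Gamma(y^{i-1})M(y^i)$. Let $w_\perp$ be the part of $w$ outside the range of $\pi$. Since $W\ge0$,
$$U(w)\ge\|w_\perp\|^2+\sum_ia_i^2t_i,$$
with equality for $\|w\|\le\varrho$. If $\|y^i\|\le20$, then $t_i\ge\|y^i-\theta\|^2$, with equality when $\Gamma(y^{i-1})=1$. Otherwise $t_i\ge343$. The value $0$ is attained when $w_\perp=0$ and every $y^i=\theta$. Finally, $U(0)\le61\sum_ia_i^2\le61K$.

For part 3, first let $\|w\|>\varrho$. For large $C_0$ we have $\|\nabla U\|\ge2\|w\|-C\sqrt K\ge\|w\|$ and $U\le2\|w\|^2$, which suffices.

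Now let $\|w\|\le\varrho$. The gradient of $U$ on block $i$ is
$$a_i\Big[2y^i-\Gamma(y^{i-1})\nabla M(y^i)-e^{-1/K}M(y^{i+1})\nabla\Gamma(y^i)\Big],$$
where the last term is absent for $i=T$. Call $i$ *good* in either of the following cases.

- $\|y^i\|>20$. Then $\nabla\Gamma(y^i)=0$, the bracket has norm at least $\|y^i\|$, and $t_i\le2\|y^i\|^2$.
- $\|y^i\|\le20$ and $\Gamma(y^{i-1})=1$. Then the bracket equals $y^i-\theta$ times a factor of at least $2$, and $t_i=\|y^i-\theta\|^2$.

Therefore $\|\nabla U\|^2\ge4\|w_\perp\|^2+\frac12\sum_{\rm good}a_i^2t_i$.

If some index is not good, let $i_*$ be the first index with $\Gamma(y^{i_*})<1$. Then $i_*$ is good and $t_{i_*}\ge\frac1{32}$. Every index that is not good exceeds $i_*$ and has $t_i\le461$. These indices contribute at most $461\cdot32\,Ka_{i_*}^2t_{i_*}$ to $U$, which proves part 3. $\square$

**The instances.** Let $\Delta'=6000e^J\epsilon$, and assume $\Delta'\le\Delta$. Set $f(w)=\lambda b^2U(w/b)$, where $\lambda=CK\mu$ and $61K\lambda b^2=\Delta'$. Then $f$ is $\mu$-PL, its initial gap is at most $\Delta$, and $\lambda^2b^2\asymp\mu\Delta'$. Scale the $U_k$ and the noisy oracle in the same way. We use two kinds of instance.

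- **Noisy.** Every client has $f$ and the noisy oracle. This is admissible if $K\le c\kappa$ and either $N=1$ or $Ne^J\le c\tau s$.
- **Split.** Here $N\in\{2,m\}$ and gradients are exact. Each $U_k$ is held by $\lfloor m/N\rfloor$ clients. If $N=2$ and $m$ is odd, one client holds $0$ and the other functions are multiplied by $m/(m-1)$. This is admissible if $K\sqrt N\le c\chi$, since every $f_j$ is then $H/2$-smooth.

Both kinds satisfy $\frac1m\sum_j\|\nabla f_j(0)\|^2\le Cm\mu\Delta$. The *label* of an oracle call is the index $k$ that it uses. The client holding $0$ is given label 1.

### D.2 What an algorithm can learn

A set $S\subseteq[T]\times[N]$ has *level* $\ell$ if it consists of the complete blocks $1,\dots,\ell$ and at most $N/2$ entries of block $\ell+1$. We may assume that each client makes exactly $\tau$ calls per round.

A *ledger* assigns such a set to every party at every moment. It depends only on the labels and erasures, and obeys three rules.

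- Sets start empty and only grow.
- After a call with label $k$ at level $\ell<T$, the client's set contains $(\ell+1,k)$.
- At the end of a round, the server's set contains the sets that the heard clients had when sending. Every client's set then contains the server's.

**Lemma D.2.** *Fix an admissible instance. Suppose that, for every $R$, some ledger keeps the server's level at most $\alpha R$ after $R$ rounds with probability at least $\frac12$. Then $R^*\ge JK/\alpha$.*

*Proof.* We work in unscaled coordinates. Suppose a client with a set $S$ of level $\ell<T$ queries a point whose block entries outside $S$ are all small. Then:

- Summands $1,\dots,\ell$ involve only entries of $S$.
- Summands beyond $\ell+1$ vanish near the query.
- Summand $\ell+1$, taken with $M_k$, has a value and gradient that involve only $S\cup\{(\ell+1,k)\}$.

For the noisy oracle, $\iota\le\ell+1$, and $\iota$ is determined by the complete blocks. If $\iota\le\ell$, then $\Gamma(y^\ell)=0$, and also $\nabla\Gamma(y^\ell)=0$ because $\Gamma\ge0$. In that case summand $\ell+1$ contributes nothing.

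So the reply is always given by a formula that uses $\pi$ only on $S\cup\{(\ell+1,k)\}$. Define the *ideal run* by using this formula at every query, whether or not the smallness condition holds. At level $T$, use the true reply.

Choose $\pi$ uniformly at random. Condition on the labels, the erasures and the algorithm's randomness. By induction, each party's information in the ideal run is a function of $\pi$ restricted to its set $S$. Given that restriction, each remaining $\pi(i,k)$ is uniform over at least $d-TN$ coordinates.

A vector of norm at most $2\varrho$ has at most $16N\varrho^2/a_T^2$ coordinates exceeding $a_T/(2\sqrt N)$ in absolute value. Hence the probability that some query or output of norm at most $2\varrho$ has a non-small entry outside its party's set is at most
$$(m\tau R+1)\,TN\cdot\frac{16N\varrho^2}{a_T^2(d-TN)} .$$
This is at most $\frac14$ for large $d$. At queries of larger norm the cutoff vanishes, so the ideal and true replies agree. Outside this exceptional event, the two runs coincide.

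Now let $R\le JK/\alpha$. With probability at least $\frac14$, the exceptional event does not occur and the server's level is at most $JK$. Then either the output has norm greater than $2\varrho$, or each of its last $K$ blocks has at least half its entries small. In both cases $U\ge Ke^{-J-1}/8$ at the output, using Lemma D.1 in the second case.

After scaling, the expected gap is at least $\Delta'e^{-J-1}/(4\cdot8\cdot61)>\epsilon$. The same holds for some fixed $\pi$. $\square$

We use two ledgers.

**Ledger I.** A client's block is completed as soon as it has more than $N/2$ entries. After each round, everyone receives all blocks up to one beyond the highest current level. Each completion within a round takes more than $N/2$ calls, so we may take $\alpha=1+2\tau/N$.

**Ledger II$(n,B)$.** Time is divided into phases. Phase $i$ starts with everyone holding exactly blocks $1,\dots,i-1$. It ends after the round in which it has lasted $B$ rounds, or in which $n$ distinct clients have been heard during the phase. Everyone then receives block $i$.

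Within a phase, a party's entries in block $i$ come from at most $n$ clients: itself and those heard earlier in the phase. The ledger is therefore valid if $n\le N/2$ for a split instance, and if $nB\tau\le N/2$ for a noisy instance.

By Markov's inequality, with probability at least $\frac12$ at most $2mR/(1+q)$ messages are heard. Counting finished phases, we may take
$$\alpha=\min\Big\{1,\ \frac1B+\frac{2m}{(1+q)n}\Big\}.\tag{9}$$
If $n>m$, we may take $\alpha=1/B$.

### D.3 Proofs of the lower bounds

Let $J_0=\lfloor\log(\Delta/(6000\epsilon))\rfloor$, so that $J_0\asymp\Lambda$.

**Theorem 5.1.** Steps 1–4 use noisy instances with $K=\lfloor c\kappa\rfloor$.

*Step 1.* Ledger I with $N=1$ and $J=J_0$ gives $R^*\gtrsim\kappa\Lambda/\tau$.

*Step 2.* Take $J=1$ and $N=\lfloor c\tau s\rfloor$. If $N\ge1$, Ledger I gives $R^*\gtrsim\kappa\min\{1,s\}$. Otherwise $s\lesssim1/\tau$, and Step 1 gives the same bound. Since $\psi\le3s$, this proves $R^*\gtrsim\kappa\psi$ for bounded $s$. In Steps 3 and 4 we may therefore assume that $s$ exceeds a large constant.

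*Step 3.* Take $N=\tau$ and $J=\min\{J_0,\lfloor\log(cs)\rfloor\}$. Ledger I has $\alpha=3$, so
$$R^*\gtrsim\kappa\log(1+\min\{s,\Delta/\epsilon\}).$$

*Step 4.* Take $J$ and $N$ as in Step 2, and put $s'=N/(2\tau)\asymp s$. Ledger II is valid whenever $nB\le s'$. We make two choices.

- With $n=m+1$ and $B=\lfloor s'/n\rfloor$, we get $R^*\gtrsim\kappa s/m$.
- With $B=\lfloor\min\{s',\sqrt{s'(1+q)/m}\}\rfloor$ and $n=\lfloor s'/B\rfloor$, we have $n(1+q)/m\ge B/2$. Then (9) gives $\alpha\le5/B$, so $R^*\gtrsim\kappa\min\{s,\sqrt{qs/m}\}$.

If $B=0$ in either choice, the claimed bound is $O(\kappa)$ and follows from Step 2. Together, Steps 2–4 give $R^*\gtrsim\kappa\psi$.

*Step 5.* In dimension one, let $f(w)=\frac\mu2(w\mp b)^2$ with a uniformly random sign, where $\mu b^2/2=\Delta$. If nobody is heard, the output is independent of the sign, and its expected gap is at least $\Delta$. Hence $R^*\ge1$ and $(\frac q{1+q})^{mR^*}\Delta\le\epsilon$. This gives the first two terms of the theorem. $\square$

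**Theorem 5.2.** Noisy instances satisfy Assumption 4, so $R^*\gtrsim\kappa\Lambda/\tau+\kappa\psi$. Three further instances give the remaining terms.

1. Let $f_1(w)=\frac\mu2w^2\mp m\mu bw$ and $f_j(w)=\frac\mu2w^2$ for $j>1$, where $\mu b^2/2=\Delta$. The differences $f_j-f$ are linear, and $\frac1m\sum_jf_j'(0)^2=2m\mu\Delta$. If client 1 is never heard, the expected gap is at least $\Delta$. Hence $R^*\ge\Lambda/\log(1+1/q)\ge q\Lambda$.
2. Take the split instance with $N=2$, $K=\lfloor c\chi\rfloor$ and $J=J_0$. Ledger II$(1,1)$ gives $R^*\gtrsim\chi\Lambda$.
3. Take the split instance with $N=m$, $K=\lfloor c\chi/\sqrt m\rfloor$ and $J=J_0$. Ledger II$(\lfloor m/2\rfloor,\infty)$ has $\alpha\le6/(1+q)$, so $R^*\gtrsim q\chi\Lambda/\sqrt m$. If $K=0$, this bound follows from item 1.

These bounds together prove (1). $\square$

**Remark 3.** Let all clients share one erasure coin per round. Then $Q$ commutes with averaging, so $G_q=0$ in Assumption 5 of [1]. Use the instance of item 2 with $H=2L$ and Ledger II$(1,\infty)$. The level is at most the number of unerased rounds, so Markov's inequality gives $\alpha=2/(1+q)$. The proof of Lemma D.2 does not use independence between erasures. It yields $\Omega(\kappa(1+q)\Lambda)$ rounds. $\square$

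## E Deferred Proof: Simulating Packets

**Lemma E.1.** *Suppose an algorithm using packets has expected gap at most $\epsilon/2$. Suppose also that its offered points and its output have second moments bounded in terms of the problem parameters and $d$. Then it can be implemented under Assumption 2, in the same number of rounds, with expected gap at most $\epsilon$.*

*Proof.* Let $\mathcal X$ consist of the lattice points of norm at most $r$, together with a symbol $\perp$ that stands for all other points. Identify $\mathcal X$ with a subset of $[n]$, and fix a base $b>1$.

For each client and each round of a packet, draw a fresh shared uniform permutation $\varsigma$ of $[n]$. To offer $x$, the client sends $Q(v)$, where $v=b^{\varsigma(x)}(1,0,\dots,0)$. The server rounds $\log_b\|Q(v)\|$ to the nearest integer. It accepts the message if the result lies in $\varsigma(\mathcal X)$, and decodes the first accepted message of the packet.

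Call a message *correct* if the rounded value is $\varsigma(x)$. Since $\varsigma(x)$ is uniform whatever $x$ is, the correctness events are independent of the data and of each other.

The variable $\langle Q(v),v\rangle/\|v\|^2$ has mean 1 and second moment at most $1+q$. Apply the Paley–Zygmund inequality to it, and Markov's inequality to $\|Q(v)\|^2$. This gives
$$\mathbb P\Big(b^{-1/3}\le\frac{\|Q(v)\|}{\|v\|}\le b^{1/3}\Big)\ge\frac{(1-b^{-1/3})^2}{1+q}-(1+q)b^{-2/3}.$$
The right side tends to $1/(1+q)$ as $b\to\infty$. For large $b$, taking the first correct message is therefore a packet as defined in Section 3. An incorrect message is accepted with probability at most $|\mathcal X|/(n-1)$.

Let the server output the origin if it ever decodes $\perp$, or if its final iterate has norm greater than $r$. By smoothness, its gap is then always at most $2\Delta+Lr^2$. Couple this run with the run that uses true packets. Its expected gap is at most
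$$\frac\epsilon2+\Delta\,\mathbb P(\mathcal A)+(2\Delta+Lr^2)\,\frac{mR|\mathcal X|}{n-1},$$
where $\mathcal A$ is the event that an offered point or the output of the packet run has norm greater than $r$. By Markov's inequality, a large $r$ makes the second term at most $\epsilon/4$. A large $n$ then does the same for the third. $\square$
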